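# Sharp Efficiency Bounds for Optimally Scaled Barker-Type MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barker's acceptance function replaces Metropolis-Hastings (MH) in many algorithms for intractable targets. For Gaussian random walk proposals on smooth high-dimensional product targets, the optimally scaled Barker's algorithm is known to have about 0.72 times the efficiency of optimally scaled MH. We determine how far this ratio can move when the target is changed, with efficiency measured by the expected squared jump distance. For every target density with finite variance in dimension $d\ge3$, it lies between $1/2$ and $\pi/4+O(e^{-d/2})$. For targets with a uniformly Lipschitz score and uniformly integrable $|X|^2/d$, its limit points as $d\to\infty$ lie between $\log2\approx0.693$ and the product value. All four constants are sharp. The constant $\log 2$ comes from an exact identity: with a random step size whose law does not depend on the target, Barker's speed function becomes $\log2$ times that of MH. Corresponding results hold for the generalized Barker's and Bédard's acceptance functions.

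## 1 Introduction

An accept-reject Markov chain Monte Carlo (MCMC) algorithm is specified by a proposal and an acceptance function. Among reversible acceptance functions, Metropolis-Hastings (MH) is the best (Peskun, 1973). When the target density cannot be evaluated, however, the rule of Barker (1965) can often be implemented by a Bernoulli factory while MH cannot (Gonçalves et al., 2017). It is then important to know how much efficiency is lost.

Barker's acceptance probability is between one half and one times that of MH. Łatuszyński and Roberts (2013) used this to compare asymptotic variances under a common proposal. Agrawal et al. (2023) allowed each algorithm its own optimal scale. In the product setting of Roberts et al. (1997), they found that the ratio of the two optimal diffusion speeds is about 0.72. This figure has since been quoted as the price of Barker's rule (Kakkad and Vats, 2024).

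Optimal scaling of MH has been studied well beyond product targets (Sherlock and Roberts, 2009; Sherlock, 2013; Yang et al., 2020), and its conclusions can change substantially for rough targets (Vogrinc and Kendall, 2021). One may therefore expect the value 0.72 to change too. We know of no earlier bound for general targets that improves on the interval $[1/2,1]$.

We find the range of the ratio for Gaussian random walk proposals, using the expected squared jump distance (ESJD) as the criterion. It is described by four constants,
$$\tfrac12\;<\;\log 2\;<\;C_{\mathrm B}\approx0.72\;<\;\tfrac\pi4 .$$
The outer two are the sharp bounds, as $d\to\infty$, over all target densities with finite variance. No smoothness is needed, and the upper bound is already below 0.79 for every $d\ge10$. The inner two are the sharp asymptotic bounds over targets with a uniformly Lipschitz score and a uniform second moment condition. In that class, product targets are the best case for Barker's algorithm, and the worst case is only about four per cent lower.

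Section 2 introduces the acceptance functions that we treat. Section 3 states the main results, and Section 3.1 evaluates the constants. Section 4 discusses Gaussian targets and the extremal examples, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Class of acceptance functions

Let $p$ be a target density on $\mathbb R^d$. From $x$, the algorithm proposes $y=x+\sigma\xi$, with $\xi\sim N(0,\mathbf I_d)$, and accepts with probability $g(p(y)/p(x))$. The class $\mathcal A$ of Agrawal et al. (2023) consists of the functions $g:[0,\infty)\to[0,1]$ such that $g(0)=0$, $g(z)=zg(1/z)$ for $z>0$, and $b\mapsto g(e^b)$ is Lipschitz.

For $g\in\mathcal A$, define
$$\phi_g(b)=e^{-b/2}g(e^b),\qquad \kappa_g(\omega)=\left(\omega^2+\tfrac14\right)\int_{\mathbb R}\phi_g(b)\cos(\omega b)\,db .$$
The function $\phi_g$ is even and at most $e^{-|b|/2}$. Fourier transforms of such functions are familiar from the theory of matrix means (Hiai and Kosaki, 1999) and of homogeneous kernels (Vedaldi and Zisserman, 2012). The latter paper gives the transforms of the minimum and the harmonic mean, which correspond to MH and Barker's rule.

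**Definition 1.** The class $\mathcal A_0$ consists of the nondecreasing $g\in\mathcal A$, not identically zero, for which $\kappa_g$ is nonnegative and nonincreasing on $[0,\infty)$.

This class is convex. For $g_{\mathrm{MH}}(z)=1\wedge z$ we have $\kappa\equiv1$. So $\mathcal A_0$ contains MH and the Lazy-MH functions $(1-\epsilon)g_{\mathrm{MH}}$, $0\le\epsilon<1$, and these are exactly its members with constant $\kappa_g$.

The generalized Barker's function of order $r\ge1$ is
$$g^{\mathrm R}_r(z)=1-\frac{z-1}{z^{r+1}-1},$$
extended continuously to $z=1$. The case $r=1$ is Barker's function $g_{\mathrm B}(z)=z/(1+z)$. Convexity of $z^{r+1}$ shows that $g^{\mathrm R}_r$ is increasing. With $n=r+1$, we have $\phi(b)=\sinh(rb/2)/\sinh(nb/2)$, whose cosine transform over $\mathbb R$ is
$$\frac{2\pi}{n}\,\frac{\sin(\pi/n)}{\cosh(2\pi\omega/n)-\cos(\pi/n)}$$
(Gradshteyn and Ryzhik, 2007, §3.981). Euler's product $\cosh y-\cos a=(1-\cos a)\prod_{j\in\mathbb Z}\{1+y^2/(a+2\pi j)^2\}$ then gives
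$$\kappa_{g^{\mathrm R}_r}(\omega)=\frac{\pi}{2n}\cot\left(\frac{\pi}{2n}\right)\prod_{j\ne0}\left(1+\frac{\omega^2}{(jn+1/2)^2}\right)^{-1}. \tag{1}$$
Hence $g_r^{\mathrm R}\in\mathcal A_0$.

Throughout, $B_\theta\sim N(-\theta/2,\theta)$. The acceptance function of Bédard (2008) with parameter $s>0$ can be written as $g^{\mathrm H}_s(z)=\mathbb E[1\wedge ze^{B_s}]$, which is increasing. Its $\phi$ is $e^{-s/8}$ times the convolution of $e^{-|b|/2}$ with the $N(0,s)$ density. Thus $\kappa(\omega)=\exp(-s/8-s\omega^2/2)$, and $g_s^{\mathrm H}\in\mathcal A_0$.

## 3 Main theorems

Let $X\sim p$ and $Y=X+\sigma\xi$. The acceptance rate and the ESJD are
$$a_g(\sigma)=\mathbb E\left[g\left(\frac{p(Y)}{p(X)}\right)\right],\qquad J_g(\sigma)=\mathbb E\left[|Y-X|^2\,g\left(\frac{p(Y)}{p(X)}\right)\right].$$
We study the relative efficiency at optimal scaling,
$$R_g(p)=\frac{\sup_{\sigma>0}J_g(\sigma)}{\sup_{\sigma>0}J_{\mathrm{MH}}(\sigma)} .$$
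Both suprema are positive. They are finite when $p$ has finite variance, by (9) below. A general proposal covariance is covered by a linear change of variables, with jumps measured in the corresponding norm.

Put
$$M_g(\theta)=\mathbb E\,g(e^{B_\theta}),\qquad h_g(\theta)=\theta M_g(\theta).$$
For a regular product target whose components have Fisher information $I$, and $\sigma^2\sim l^2/d$, the limiting speed found by Agrawal et al. (2023) is $h_g(l^2I)/I$. Define
$$c_g=\int_0^1\frac{g(z)}{z}\,dz,\qquad C_g=\frac{\max_\theta h_g(\theta)}{\max_\theta h_{\mathrm{MH}}(\theta)} .$$
So $C_g$ is the relative efficiency in the product setting. For Barker's function, $g(1)=1/2$, $c_g=\log2$, $C_g\approx0.72$ and $\kappa_g(0)=\pi/4$.

The first theorem requires no regularity of the target.

**Theorem 1.** *Let $g\in\mathcal A_0$.*

*(a) For every $d$, every density $p$ and every $\sigma>0$,*
$$g(1)\,a_{\mathrm{MH}}(\sigma)\le a_g(\sigma)\le\kappa_g(0)\,a_{\mathrm{MH}}(\sigma).$$

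*(b) If $d\ge3$ and $p$ has finite variance, then*
$$g(1)\le R_g(p)\le\kappa_g(0)+\{\kappa_g(0)-g(1)\}\left(\frac d{d-2}\right)^2e^{-d/2}.$$

*(c) In every dimension, each number in $[g(1),\kappa_g(0)]$ is a limit of values $R_g(p_n)$, for densities $p_n$ supported on the unit cube.*

For smooth targets the range is much narrower. This rests on the following comparison of speed functions, which holds at all scales simultaneously.

**Theorem 2.** *Let $g\in\mathcal A_0$.*

*(a) There is a random variable $T_g\ge1$, with $\mathbb P(T_g=1)=c_g/\kappa_g(0)$ and $\mathbb ET_g=c_g/g(1)$, such that*
$$\mathbb E\,h_g(T_g\theta)=c_g\,h_{\mathrm{MH}}(\theta)\qquad\text{for all }\theta>0. \tag{2}$$

*(b) The function $h_g$ has a unique maximizer $\theta_g$. The ratio $t_g=\theta_g/\theta_{\mathrm{MH}}$ is at least 1, and*
$$h_g(t_g\theta)\le C_g\,h_{\mathrm{MH}}(\theta)\qquad\text{for all }\theta>0. \tag{3}$$

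The law of $T_g$ is given explicitly in Appendix B.

**Assumption 1.** The densities $p_d$ on $\mathbb R^d$ are positive and continuously differentiable, and $\nabla\log p_d$ is $L$-Lipschitz with $L$ independent of $d$. For $X^d\sim p_d$, the variables $|X^d|^2/d$ are uniformly integrable.

No independence, symmetry or log-concavity is assumed. Product targets with a Lipschitz score and finite variance are included. The role of the Fisher information is played by
$$I_d(x)=|\nabla\log p_d(x)|^2/d,$$
which need not concentrate under $p_d$.

**Theorem 3.** *Let $g\in\mathcal A_0$ and let Assumption 1 hold. Then*
$$c_g\le\liminf_{d\to\infty}R_g(p_d)\le\limsup_{d\to\infty}R_g(p_d)\le C_g .$$
*If $I_d(X^d)$ converges in probability to a constant, then $R_g(p_d)\to C_g$. For every $\epsilon>0$, there are spherically symmetric targets satisfying Assumption 1 with $\lim_d R_g(p_d)<c_g+\epsilon$.*

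The ESJD describes a single step. The next result shows that (2) and (3) also compare the chains over order $d$ steps.

**Theorem 4.** *Let $g\in\mathcal A$, let Assumption 1 hold, and fix $l,t_0>0$. Let $T,T_1,T_2,\dots$ be i.i.d. positive variables with finite mean. Let $(X_k)$ be the chain started from $p_d$ that uses $g$ and has proposal variance $l^2T_k/d$ at step $k$. Put*
$$\Lambda=l^2\,\mathbb E\left[T\,M_g\big(Tl^2I_d(X_0)\big)\,\middle|\,X_0\right].$$
*The chain can be coupled with the Langevin diffusion $dZ_t=\frac12\nabla\log p_d(Z_t)\,dt+dW_t$, $Z_0=X_0$, so that*
$$\sup_{t\le t_0}\ \frac1d\,\mathbb E\left|X_{\lfloor dt\rfloor}-Z_{\Lambda t}\right|^2\to0\qquad\text{as }d\to\infty .$$

For ordinary MH, the speed is $\Lambda_{\mathrm{MH}}=l^2M_{\mathrm{MH}}(l^2I_d(X_0))$. Dividing (2) and (3) by $\theta$, and letting $\theta\downarrow0$ for the case $I_d(X_0)=0$, gives the following.

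**Corollary 1.** *Let $g\in\mathcal A_0$ in Theorem 4. If $T$ has the law of $T_g$, then $\Lambda=c_g\Lambda_{\mathrm{MH}}$. If $T\equiv t_g$, then $\Lambda\le C_g\Lambda_{\mathrm{MH}}$. Both statements hold for every $l$ and every value of $X_0$.*

*Remark 1.* In this sense, $n$ steps of the randomized Barker's algorithm reproduce $n\log2$ steps of MH, for $n$ of order $d$. The step size is left unchanged with probability $4\log 2/\pi\approx0.88$. Random step sizes have been studied as a source of robustness to tuning (Grazzi et al., 2026). Here they convert one acceptance function into another.

*Remark 2.* The error in Theorem 4 is averaged over coordinates. It does not control an individual exceptional direction, or the fluctuations of the log density.

### 3.1 Sharp constants for some acceptance functions

Table 1 lists the four constants. The column $C_g$ is calculated from the numerical optima reported by Agrawal et al. (2023). The other columns come from exact formulas.

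| | $g(1)$ | $c_g$ | $C_g$ | $\kappa_g(0)$ |
|---|---|---|---|---|
| $g_{\mathrm B}$ | 0.500 | 0.693 | 0.72 | 0.785 |
| $g_2^{\mathrm R}$ | 0.667 | 0.852 | 0.87 | 0.907 |
| $g_5^{\mathrm R}$ | 0.833 | 0.959 | 0.96 | 0.977 |
| $g_1^{\mathrm H}$ | 0.617 | 0.815 | 0.84 | 0.882 |

*Table 1: Asymptotic bounds on $R_g$ for targets with finite variance (outer columns) and under Assumption 1 (inner columns).*

For $g_r^{\mathrm R}$, with $n=r+1$, termwise integration gives $1-c_g=\sum_{j\ge1}\{jn(jn+1)\}^{-1}$. Combining this with (1) and the inequality $x\cot x\le1-x^2/3$ on $(0,\pi)$, we find that under Assumption 1 every limit point of the loss $1-R_g(p_d)$ lies in
$$\left[\frac{\pi^2}{12(r+1)^2},\ \frac{\pi^2}{6(r+1)^2}\right].$$
Without smoothness, the loss can be as large as $1/(r+1)$.

Agrawal et al. (2023) observed numerically that $h_{\mathrm B}/h_{\mathrm{MH}}$ increases with the scale, and that lower acceptance functions tend to need larger steps. Lemma 1(c) below proves the first observation. Together with the formulas of Section 2, it also shows that $\theta_g$ strictly decreases in $r$ for $g_r^{\mathrm R}$ and strictly increases in $s$ for $g_s^{\mathrm H}$.

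## 4 Examples

### 4.1 Gaussian targets

For Gaussian targets, the inner bounds hold without any limit. Let $p=N(0,\Sigma)$ and $Q=\xi^{\mathsf T}\Sigma^{-1}\xi$. Given $\xi$, the log density ratio has exactly the law of $B_{\sigma^2Q}$. Hence
$$J_g(\sigma)=\mathbb E\left[\frac{|\xi|^2}{Q}\,h_g(\sigma^2Q)\right].$$
By Theorem 2, $\mathbb EJ_g(\sigma\sqrt{T_g})=c_gJ_{\mathrm{MH}}(\sigma)$ and $J_g(\sigma\sqrt{t_g})\le C_gJ_{\mathrm{MH}}(\sigma)$. Taking suprema gives
$$c_g\le R_g(p)\le C_g$$
for every $g\in\mathcal A_0$, every $d\ge1$ and every positive definite $\Sigma$.

### 4.2 Extremal targets

The value $g(1)$ is attained by the uniform density on a cube. To approach $\kappa_g(0)$, we add rapid oscillations. Fix $\theta>0$, and let $V$ be the 1-periodic function with
$$V(u)=\exp\left\{\sqrt{\theta/2}\;\Phi^{-1}(u)-\theta/4\right\},\qquad 0<u<1,$$
where $\Phi$ is the standard normal distribution function. Put
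$$p_n(x)=V(nx_1)\,\mathbf 1\{x\in[0,1]^d\}. \tag{4}$$
Useful proposals cross many periods, so tuning cannot reduce the variability of the log ratio. Appendix A shows that $R_g(p_n)\to M_g(\theta)/M_{\mathrm{MH}}(\theta)$.

To approach $c_g$, we spread the target over many scales. Fix $K>1$, and put
$$p_d(x)\propto\exp\left\{-(d+2)\,\psi\left(\frac{|x|}{\sqrt{d+2}}\right)\right\},\qquad
\psi(r)=\begin{cases}r^2/2,&r\le1,\\ \frac12+\log r,&1\le r\le K,\\ \log K+r^2/(2K^2),&r\ge K.\end{cases} \tag{5}$$
This density is proportional to $|x|^{-(d+2)}$ on a wide shell. Appendix C shows that, for large $K$, its optimal ESJD is governed by the area under $M_g$, which equals $4c_g$.

## 5 Conclusions

Under Assumption 1, no choice of target improves the asymptotic relative efficiency $C_{\mathrm B}\approx0.72$ of Barker's algorithm, and none reduces it below $\log2$. Rough targets can move it in either direction, but in high dimensions only within $[1/2,\pi/4]$.

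These comparisons are per iteration and at stationarity. They do not include the cost of a Bernoulli factory. Nor do they sharpen the inequality of Łatuszyński and Roberts (2013) for the asymptotic variance of an arbitrary function. We have not determined the exact supremum of $R_g$ in a fixed dimension, or its range over all log-concave targets.

## Appendix A. Proof of Theorem 1

For $g\in\mathcal A_0$, the function $\kappa_g$ is bounded, so Fourier inversion gives
$$\phi_g(b)=\frac1{2\pi}\int_{\mathbb R}\frac{\kappa_g(\omega)}{\omega^2+1/4}\,e^{i\omega b}\,d\omega. \tag{6}$$
For $u\ge1$, write $k_g(u)=\kappa_g(\frac12\sqrt{u-1})$. Let $\rho(u)=1/(\pi u\sqrt{u-1})$, a probability density on $(1,\infty)$. For MH, part (a) below is the formula of Craig (1991) for the normal tail.

**Lemma 1.** *Let $g\in\mathcal A_0$.*

*(a) $M_g(\theta)=\int_1^\infty k_g(u)\rho(u)e^{-\theta u/8}\,du$. The ratio $M_g/M_{\mathrm{MH}}$ tends to $g(1)$ as $\theta\to0$ and to $\kappa_g(0)$ as $\theta\to\infty$.*

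*(b) $\int_0^\infty M_g(\theta)\,d\theta=4c_g$.*

*(c) Suppose $\tilde g\in\mathcal A_0$, $\kappa_{\tilde g}>0$, and $\kappa_g/\kappa_{\tilde g}$ is nonincreasing and nonconstant on $[0,\infty)$. Then $M_g/M_{\tilde g}$ has a positive derivative on $(0,\infty)$, and every maximizer of $h_g$ exceeds every maximizer of $h_{\tilde g}$.*

*Proof.* Expanding the square in the density of $B_\theta$ gives
$$M_g(\theta)=e^{-\theta/8}\int_{\mathbb R}\phi_g(b)\,\frac{e^{-b^2/(2\theta)}}{\sqrt{2\pi\theta}}\,db .$$
Insert (6) and substitute $u=1+4\omega^2$ to get the formula in (a). The first limit follows from continuity of $g$. The second holds because the probability density proportional to $\rho(u)e^{-\theta u/8}$ concentrates at $u=1$ as $\theta\to\infty$.

For (b), use the identity
$$\int_0^\infty(2\pi\theta)^{-1/2}e^{-\theta/8-b^2/(2\theta)}\,d\theta=2e^{-|b|/2}.$$
Since $\phi_g$ is even, $\int M_g=4\int_{-\infty}^0g(e^b)\,db=4c_g$.

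For (c), let $U$ have density proportional to $k_{\tilde g}(u)\rho(u)e^{-\theta u/8}$. Then $M_g/M_{\tilde g}=\mathbb E[(k_g/k_{\tilde g})(U)]$. Its derivative in $\theta$ is $-\frac18\mathrm{Cov}\{U,(k_g/k_{\tilde g})(U)\}>0$. If $\tilde\theta$ maximizes $h_{\tilde g}$, it follows that $h_g(\theta)<h_g(\tilde\theta)$ for $\theta<\tilde\theta$, and that $h_g'(\tilde\theta)>0$. ∎

**Proof of Theorem 1.** Monotonicity and the relation $g(z)=zg(1/z)$ give $g\ge g(1)g_{\mathrm{MH}}$. This proves both lower bounds.

(a) Let $f_\omega=p^{1/2+i\omega}$, taken to be zero where $p=0$. This is a unit vector in $L^2(\mathbb R^d)$. Let $\hat f_\omega$ be its unitary Fourier transform. By (6),
$$p(x)\,g\left(\frac{p(y)}{p(x)}\right)=\frac1{2\pi}\int\frac{\kappa_g(\omega)}{\omega^2+1/4}\,\overline{f_\omega(x)}f_\omega(y)\,d\omega ,$$
with both sides zero if $p(x)p(y)=0$. Put $y=x+z$ and integrate over $x$. The theorems of Fubini and Plancherel show that the result is $\int e^{i\lambda\cdot z}\mu_g(d\lambda)$, where $\mu_g$ is the finite measure with density
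$$\frac1{2\pi}\int\frac{\kappa_g(\omega)}{\omega^2+1/4}\,|\hat f_\omega(\lambda)|^2\,d\omega .$$
Averaging over $z=\sigma\xi$, without and with the weight $|z|^2$, yields
$$a_g(\sigma)=\int e^{-\sigma^2|\lambda|^2/2}\mu_g(d\lambda),\qquad J_g(\sigma)=\sigma^2\int\left(d-\sigma^2|\lambda|^2\right)e^{-\sigma^2|\lambda|^2/2}\mu_g(d\lambda). \tag{7}$$
Since $\kappa_g\le\kappa_g(0)$, the measure $\mu=\kappa_g(0)\mu_{\mathrm{MH}}-\mu_g$ is nonnegative. This proves (a).

(b) Let $J^*=\sup_\sigma J_{\mathrm{MH}}(\sigma)$. By (7), the derivative of $\sigma^da_{\mathrm{MH}}(\sigma)$ is $\sigma^{d-3}J_{\mathrm{MH}}(\sigma)$. Integrating from zero gives
$$\tau^2a_{\mathrm{MH}}(\tau)\le \frac{J^*}{d-2}\qquad\text{for all }\tau>0 .$$
Maximizing $(s-d)e^{-(1/2-1/d)s}$ over $s$ shows that
$$(s-d)e^{-s/2}\le\frac{2d}{d-2}\,e^{-d/2}e^{-s/d}.$$
Take $s=\sigma^2|\lambda|^2$ and $\tau^2=2\sigma^2/d$. Then
$$\begin{aligned}
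J_g(\sigma)-\kappa_g(0)J_{\mathrm{MH}}(\sigma)&=\sigma^2\int(s-d)e^{-s/2}\,d\mu\\
&\le\frac{d^2}{d-2}\,e^{-d/2}\,\tau^2\{\kappa_g(0)a_{\mathrm{MH}}(\tau)-a_g(\tau)\}\\
&\le\frac{d^2}{(d-2)^2}\,e^{-d/2}\,\{\kappa_g(0)-g(1)\}\,J^* .
\end{aligned}$$
Taking the supremum over $\sigma$ proves (b).

(c) Consider (4). The function $\Psi(u,v)=V(u)g(V(v)/V(u))$ is nonnegative and periodic in each variable. Under the probability measure $V(u)\,du\,dv$ on $(0,1)^2$, the variables $\log V(u)$ and $\log V(v)$ are independent, with laws $N(\theta/4,\theta/2)$ and $N(-\theta/4,\theta/2)$. Hence $\int_{(0,1)^2}\Psi=M_g(\theta)$.

Let $q_\sigma$ be the $N(0,\sigma^2\mathbf I_d)$ density. For the target $p_n$,
$$J_g(\sigma)=\int_{[0,1]^{2d}}|y-x|^2q_\sigma(y-x)\,\Psi(nx_1,ny_1)\,dx\,dy .$$
Let $J_0(\sigma)$ be the same integral without $\Psi$. It does not depend on $g$, and $0<\sup J_0\le d$.

For any $\sigma_0>0$, the functions $|z|^2q_\sigma(z)$ with $\sigma\ge\sigma_0$ have a common Lipschitz constant. Splitting the $(x_1,y_1)$ square into squares of side $1/n$ shows that $J_g(\sigma)\to M_g(\theta)J_0(\sigma)$ uniformly on $\sigma\ge\sigma_0$. For $\sigma\le\sigma_0$, both quantities are at most $d\sigma_0^2$. So the convergence is uniform on $(0,\infty)$, and
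$$R_g(p_n)\to M_g(\theta)/M_{\mathrm{MH}}(\theta).$$
By Lemma 1(a) and continuity, the closure of the set of these limits contains $[g(1),\kappa_g(0)]$. ∎

## Appendix B. Proof of Theorem 2

The function $h_{\mathrm{MH}}(l^2)=2l^2\Phi(-l/2)$ is strictly log-concave in $l$ and vanishes at $0$ and $\infty$. So $\theta_{\mathrm{MH}}$ exists and is unique. If $\kappa_g$ is constant, the theorem holds with $T_g=t_g=1$.

Assume now that $\kappa_g$ is not constant, and write $k=k_g$. A change of variables in Lemma 1(a) gives, for $t\ge1$,
$$h_g(t\theta)=\theta\int_t^\infty\frac{t^{3/2}\,k(u/t)}{\pi u\sqrt{u-t}}\,e^{-\theta u/8}\,du. \tag{8}$$
The same formula holds for MH with $k\equiv1$.

(a) We first write $k(1)h_{\mathrm{MH}}-h_g$ as a positive mixture of dilations of $h_{\mathrm{MH}}$. Let $\nu$ be the finite measure on $(1,\infty)$ with $\nu((1,u))=k(1)-k(u)$. Define
$$\eta(t)=\frac1{\pi t^{3/2}(t-1)}\int_{(1,t)}\sqrt{\frac{v-1}{t-v}}\;\nu(dv),\qquad t>1 .$$
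For $1<v<u$, the substitution $t=v\cos^2x+u\sin^2x$ gives
$$\int_v^u\frac{dt}{(t-1)\sqrt{(t-v)(u-t)}}=\frac\pi{\sqrt{(v-1)(u-1)}} .$$
By Tonelli's theorem,
$$\int_1^u\frac{t^{3/2}\eta(t)}{\sqrt{u-t}}\,dt=\frac{k(1)-k(u)}{\sqrt{u-1}} .$$
Combining this with (8) for MH, we obtain
$$\int_1^\infty h_{\mathrm{MH}}(t\theta)\,\eta(t)\,dt=k(1)h_{\mathrm{MH}}(\theta)-h_g(\theta).$$
Integrate against $d\theta/\theta$ and apply Lemma 1(b). Since $c_{\mathrm{MH}}=1$, this gives $\int\eta=k(1)-c_g$.

Put $\gamma=1-c_g/k(1)\in(0,1)$. Let $S_1,S_2,\dots$ be i.i.d. with density proportional to $\eta$. The last display becomes the renewal equation
$$h_{\mathrm{MH}}(\theta)=\frac{h_g(\theta)}{k(1)}+\gamma\,\mathbb E\,h_{\mathrm{MH}}(S_1\theta).$$
As $h_{\mathrm{MH}}$ is bounded, iteration gives
$$h_{\mathrm{MH}}(\theta)=\frac1{k(1)}\sum_{n\ge0}\gamma^n\,\mathbb E\,h_g(S_1\cdots S_n\theta).$$
Let $G$ be independent of the $S_i$, with $\mathbb P(G=n)=(1-\gamma)\gamma^n$ for $n\ge0$, and set
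$$T_g=S_1\cdots S_G .$$
Then (2) holds, and $\mathbb P(T_g=1)=1-\gamma$. Dividing (2) by $\theta$ and letting $\theta\downarrow0$ gives $g(1)\mathbb ET_g=c_g$, by monotone convergence.

(b) We use a sign-change argument of the type in Karlin and Novikoff (1963). Since $0<h_g\le h_{\mathrm{MH}}$, a maximizer $\theta_g$ exists. By Lemma 1(c), $t=\theta_g/\theta_{\mathrm{MH}}>1$. By (8),
$$D(\theta):=\frac{C_gh_{\mathrm{MH}}(\theta)-h_g(t\theta)}\theta=\int_1^\infty\beta(u)\rho(u)e^{-\theta u/8}\,du,$$
where
$$\beta(u)=C_g-t^{3/2}k(u/t)\sqrt{\frac{u-1}{u-t}}\;\mathbf 1\{u>t\}.$$
At $\theta_{\mathrm{MH}}$, the two terms in the numerator of $D$ are equal and both have zero derivative. So $D(\theta_{\mathrm{MH}})=D'(\theta_{\mathrm{MH}})=0$. In other words, the signed measure
$$m(du)=\beta(u)\rho(u)e^{-\theta_{\mathrm{MH}}u/8}\,du$$
integrates every affine function to zero.

The function $\beta$ is positive on $(1,t)$. On $(t,\infty)$ it is nondecreasing, and it tends to $-\infty$ as $u\downarrow t$. It must eventually become positive, since otherwise $\int(u-t)\,dm<0$. So there is $t'>t$ with $\beta\le0$ on $(t,t')$ and $\beta\ge0$ on $(t',\infty)$.

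Fix $\theta>0$. Let $\ell$ be the affine function that agrees at $t$ and $t'$ with the convex function $\chi(u)=e^{-(\theta-\theta_{\mathrm{MH}})u/8}$. Then $\chi-\ell$ is nonpositive on $(t,t')$ and nonnegative elsewhere. Therefore
$$D(\theta)=\int(\chi-\ell)\,dm\ge0,$$
which is (3). Finally, for $\theta\ne\theta_{\mathrm{MH}}$, (3) gives $h_g(t\theta)<C_g\max h_{\mathrm{MH}}=\max h_g$. Hence $\theta_g$ is unique. ∎

## Appendix C. Proof of Theorem 3

Write $w=\log p_d$ and $F=|\nabla w|$. Let $\|\cdot\|$ denote the $L^2$ norm of a random variable or vector, with functions on $\mathbb R^d$ evaluated at $X\sim p_d$. For a vector field $v$, put $\delta v=\operatorname{div}v+v\cdot\nabla w$, and let $|Dv|$ be the Frobenius norm of its Jacobian.

The first lemma is a standard integration by parts estimate.

**Lemma 2.** *Under Assumption 1, $\|F\|^2\le Ld$. If $v$ is smooth with bounded Jacobian, then $\|\delta v\|^2\le\mathbb E|Dv|^2+L\,\mathbb E|v|^2$.*

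*Proof.* The Hessian of $w$ exists almost everywhere and has operator norm at most $L$. Both $F$ and $v$ grow at most linearly, so they are square integrable. Integration by parts gives $\mathbb EF^2=-\mathbb E\Delta w\le Ld$.

For compactly supported $v$, two integrations by parts give
$$\mathbb E(\delta v)^2=-\mathbb E[v\cdot\nabla\delta v]=\mathbb E\operatorname{tr}\{(Dv)^2\}-\mathbb E[v^{\mathsf T}\nabla^2w\,v].$$
This implies the stated bound. The general case follows by a smooth cutoff and Fatou's lemma. ∎

**Lemma 3.** *Let Assumption 1 hold, and let $\sigma=l/\sqrt d$ with $l$ fixed. As $d\to\infty$,*
$$\left\|w(Y)-w(X)-\sigma\nabla w(X)\cdot\xi+\tfrac12\sigma^2F(X)^2\right\|\to0,\qquad\|F(Y)-F(X)\|\to0 .$$

*Proof.* For $f\in\{w,F\}$, put $f_s(x)=\mathbb Ef(x+\sqrt s\,\xi)$. Then $f_{\sigma^2}-f=\frac12\int_0^{\sigma^2}\Delta f_s\,ds$.

As a function of $\xi$, the remainder $w(x+\sigma\xi)-w(x)-\sigma\nabla w(x)\cdot\xi$ has gradient of norm at most $L\sigma^2|\xi|$. By the Gaussian Poincaré inequality, its variance is at most $L^2\sigma^4d\to0$. Its mean is $w_{\sigma^2}(x)-w(x)$.

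For $s\le\sigma^2$, the field $v=\nabla w_s$ satisfies $|Dv|^2\le L^2d$ and $|v-\nabla w|\le Ll$. By Lemma 2, the function
$$\Delta w_s+F^2=\delta v-(v-\nabla w)\cdot\nabla w$$
has norm $O(\sqrt d)$, uniformly in $s$. Hence $\|w_{\sigma^2}-w+\frac12\sigma^2F^2\|=O(d^{-1/2})$. This proves the first limit.

Since $F$ is $L$-Lipschitz, the variance of $F(x+\sigma\xi)$ is at most $L^2\sigma^2$. The field $v=\nabla F_s$ satisfies $|v|\le L$ and
$$Dv(x)=s^{-1/2}\,\mathbb E[\nabla F(x+\sqrt s\,\xi)\,\xi^{\mathsf T}].$$
Bessel's inequality gives $|Dv|^2\le L^2/s$. By Lemma 2,
$$\|\Delta F_s\|\le\|\delta v\|+L\|F\|\le Ls^{-1/2}+O(\sqrt d).$$
Integrating over $s\le\sigma^2$ gives $\|F_{\sigma^2}-F\|=O(d^{-1/2})$. This proves the second limit. ∎

**Proof of Theorem 3.** We first exclude large steps. By reversibility,
$$J_g(\sigma)\le2\,\mathbb E\left[|Y-X|^2;\,|Y|\le|X|\right].$$
The event $|Y|\le|X|$ implies $\sigma|\xi|\le\zeta$, where $\zeta=2|X\cdot\xi|/|\xi|$. Thus, for any target,
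$$J_g(\sigma)\le2\,\mathbb E\left[\zeta^2;\ \zeta\ge\sigma|\xi|\right]\le 8\,\mathbb E|X|^2/d. \tag{9}$$
The variable $\zeta^2$ has the law of $4(|X|^2/d)(d\xi_1^2/|\xi|^2)$. The two factors are independent, and the second has second moment at most 3. So $\zeta^2$ is uniformly integrable under Assumption 1. Since $|\xi|/\sqrt d\to1$ in probability, (9) gives
$$\lim_{l_0\to\infty}\limsup_{d\to\infty}\ \sup_{\sigma\ge l_0/\sqrt d}J_g(\sigma)=0. \tag{10}$$

By Lemma 2, the variables $I_d(X^d)$ are tight. It suffices to consider a subsequence along which they converge in law to some $I$. Lemma 3 and the Lipschitz property of $g(e^b)$ give
$$a_g(l/\sqrt d)\to\mathbb EM_g(l^2I).$$
The left side is monotone in $l$ by (7), and the limit is continuous. So the convergence is uniform on bounded intervals. Also, $|J_g(\sigma)-d\sigma^2a_g(\sigma)|\le\sigma^2\sqrt{2d}$. Together with (10), this gives
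$$\sup_\sigma J_g(\sigma)\to\sup_l\bar J_g(l),\qquad\text{where }\bar J_g(l)=l^2\,\mathbb EM_g(l^2I).$$
The limit is positive, and it is finite by (9). In particular, $I>0$ almost surely, so $\bar J_g(l)=\mathbb E[h_g(l^2I)/I]$. For MH on spherical targets, mixtures of this kind appear in Sherlock and Roberts (2009).

Theorem 2 now gives
$$\mathbb E\,\bar J_g(l\sqrt{T_g})=c_g\bar J_{\mathrm{MH}}(l),\qquad\bar J_g(l\sqrt{t_g})\le C_g\bar J_{\mathrm{MH}}(l).$$
Taking suprema over $l$ proves both bounds. If $I$ is constant, the ratio of the suprema is $C_g$ by definition.

It remains to analyse (5). The function $\psi'$ is continuous, with $|\psi''|\le1$ almost everywhere and $0<\psi'(r)/r\le1$. So $\nabla w$ is 1-Lipschitz. The radius $r=|X|/\sqrt{d+2}$ has density proportional to
$$r^{-3}b(r)^{d+2},\qquad b(r)=re^{1/2-\psi(r)} .$$
Here $b=1$ on $[1,K]$ and $b<1$ elsewhere. These functions are dominated by $r^{-3}b(r)^3$, which is bounded and has Gaussian tails. Hence Assumption 1 holds, and $r$ converges in law to the density proportional to $r^{-3}$ on $[1,K]$.

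Since $I_d=(1+2/d)\psi'(r)^2$, the limit is $I=r^{-2}$. Up to a factor that depends only on $K$, $\bar J_g(l)$ therefore equals
$$2\int_1^Kh_g(l^2/r^2)\,\frac{dr}r=\int_{l^2/K^2}^{l^2}M_g(\theta)\,d\theta .$$
By Lemma 1(b), the supremum of this over $l$ tends to $4c_g$ as $K\to\infty$. For MH it tends to 4. Thus $\lim_dR_g(p_d)\to c_g$ as $K\to\infty$. ∎

## Appendix D. Proof of Theorem 4

We split each increment into a drift and a noise, as in Mattingly et al. (2012). The notation is that of Appendix C. All estimates are uniform over $k,n\le dt_0$ and $t\le t_0$. Note that $\Lambda\le l^2\mathbb ET$.

Let $\sigma_k^2=l^2T_k/d$. Write $X_k=X_{k-1}+A_k\sigma_k\xi_k$, where $A_k$ indicates that an independent uniform variable $U_k$ is below the acceptance probability.

*Step 1: the norm of the score is nearly constant.* Given $T_1$, the second moment of $F(X_1)-F(X_0)$ is at most $L^2l^2T_1$, and it tends to zero by Lemma 3. So $\|F(X_1)-F(X_0)\|\to0$. The chain is reversible, and $1-x^n\le n(1-x)$ on $[-1,1]$. The spectral theorem therefore gives
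$$\|F(X_n)-F(X_0)\|^2\le n\|F(X_1)-F(X_0)\|^2=o(d). \tag{11}$$

*Step 2: approximate decisions.* Let $e_k$ be the unit vector along $\nabla w(X_{k-1})$, or a fixed unit vector if this gradient vanishes. Put
$$N_k=e_k\cdot\xi_k,\qquad\theta_k=\sigma_k^2F(X_0)^2,\qquad\tilde A_k=\mathbf 1\left\{U_k\le g\left(e^{\sqrt{\theta_k}N_k-\theta_k/2}\right)\right\}.$$
Fix the value of $T_k$. By stationarity, Lemmas 2 and 3, and (11), the log density ratio at step $k$ differs from $\sqrt{\theta_k}N_k-\theta_k/2$ by $o(1)$ in $L^1$. The Lipschitz property of $g(e^b)$ and dominated convergence then give
$$\epsilon_d:=\max_k\mathbb E\left[T_k|A_k-\tilde A_k|\right]\to0 .$$

*Step 3: decomposition.* Take further independent standard normal variables $N_k'$, and set $\xi_k'=\xi_k+(N_k'-N_k)e_k$. Given the past, $T_k,U_k,N_k,\xi_k'$ are independent and have fixed laws. Hence the $\xi_k'$ are i.i.d. $N(0,\mathbf I_d)$ and independent of the $\sigma$-field $\mathcal G$ generated by $X_0$ and all $(T_k,U_k,N_k)$. We have
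$$X_k-X_{k-1}=\sigma_k\tilde A_k\xi_k'+\sigma_k\tilde A_k(N_k-N_k')e_k+\sigma_k(A_k-\tilde A_k)\xi_k. \tag{12}$$

The third term has second moment at most $l^2(\epsilon_d+\sqrt{2/d}\;\mathbb ET)=o(1)$. Its conditional mean given the past has $L^2$ norm at most $l\sqrt{\epsilon_d/d}$. To see this, apply the conditional Cauchy-Schwarz inequality to its component in the direction of that mean. Separating the martingale part shows that the partial sums of the third term have norm $o(\sqrt d)$.

The second term has second moment $O(1/d)$, so the martingale part of its partial sums has norm $O(1)$. Proposition 1 of Agrawal et al. (2023) states that $\mathbb E[B_\theta g(e^{B_\theta})]=0$ for $g\in\mathcal A$. Equivalently, for standard normal $N$,
$$\mathbb E\left[Ng\left(e^{\sqrt\theta N-\theta/2}\right)\right]=\tfrac12\sqrt\theta\,M_g(\theta).$$
So the conditional mean of the second term is $\Lambda F(X_0)e_k/(2d)$. By (11), this differs from $\Lambda\nabla w(X_{k-1})/(2d)$ by $o(d^{-1/2})$ in $L^2$.

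For the first term, let $\tau_n=\sum_{k\le n}\sigma_k^2\tilde A_k$, which is $\mathcal G$-measurable. Interpolating with Brownian bridges, and continuing independently after the last step, gives a standard Brownian motion $W$, independent of $\mathcal G$, with
$$W_{\tau_n}=\sum_{k\le n}\sigma_k\tilde A_k\xi_k'.$$
Given $X_0$, the variables $l^2T_k\tilde A_k$ are i.i.d. with mean $\Lambda$, and they are dominated by $l^2T_k$. Truncating $T_k$ and bounding the variance gives $\mathbb E|\tau_{\lfloor dt\rfloor}-\Lambda t|\to0$. Thus
$$\|W_{\tau_{\lfloor dt\rfloor}}-W_{\Lambda t}\|^2=d\,\mathbb E|\tau_{\lfloor dt\rfloor}-\Lambda t|=o(d).$$

*Step 4: comparison with the diffusion.* Summing (12), we obtain
$$X_{\lfloor dt\rfloor}=X_0+W_{\Lambda t}+\frac\Lambda2\int_0^t\nabla w(X_{\lfloor ds\rfloor})\,\mathrm ds+E_t,\qquad\|E_t\|=o(\sqrt d).$$
Let $Z$ be the Langevin diffusion started at $X_0$ and driven by $W$. Then $Z_{\Lambda t}$ satisfies the same equation without $E_t$. Both processes have finite second moments, bounded on $[0,t_0]$. Since $\nabla w$ is $L$-Lipschitz and $\Lambda\le l^2\mathbb ET$, Gronwall's inequality gives $\|X_{\lfloor dt\rfloor}-Z_{\Lambda t}\|=o(\sqrt d)$, uniformly over $t\le t_0$. ∎
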